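\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\mathrm{Tr}\,}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\title{Sub-extensive non-convexity of the TAP free energy\\ for the SK spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Plefka found that the TAP free energy of the SK model is semi-convex to leading order in the number $N$ of spins. For Gaussian bonds we determine by how much convexity fails when the magnetizations may depend on the bonds. At every fixed temperature below the critical one, with high probability, the largest number of negative Hessian eigenvalues on the cube is of exact order $\sqrt{N\ln N}$. The largest number below $-E$ is of exact order $E^{-3/2}\ln(1/E)$ for small $E\ge(\ln N/N)^{1/3}$. These orders are reached at points which satisfy both of Plefka's stability conditions. Above the critical temperature the number of negative eigenvalues is bounded. Plefka's formula for the local susceptibility is proved, in regularized form, simultaneously for all magnetizations.
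\end{abstract}

\section{Introduction}

The Thouless-Anderson-Palmer (TAP) free energy \cite{tap} describes the Sherrington-Kirkpatrick (SK) model \cite{sk} by a function of the local magnetizations $m\in(-1,1)^N$. Its stability is usually discussed in terms of the two conditions \cite{bm,p82}
\begin{equation}\label{cond}
x\equiv1-\beta^2(1-2q_2+q_4)>0,\qquad 2\beta^2(q_2-q_4)<1,\qquad\text{where}\quad q_\nu=N^{-1}\sum_im_i^\nu .
\end{equation}
Plefka \cite{p01} concluded from Pastur's theorem \cite{pastur} that the limiting spectrum of the Hessian is non-negative for either sign of $x$. What fails for $x<0$ is the value $\beta(1-q_2)$ of the local susceptibility. This argument treats $m$ as fixed, although the magnetizations of interest depend on the bonds. It also leaves room for a sub-extensive number of negative eigenvalues, as noted in \cite{p01,clpr}. Typical TAP solutions are predicted to have at most one \cite{abm}.

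Several rigorous results are known. The bulk of the Hessian spectrum at fixed $m$ was analyzed in \cite{fmm}. Gufler, Schertzer and Schmidt \cite{gss} found the bulk at Bolthausen's iterates and related the second condition in (\ref{cond}) to outliers when $m$ is independent of the bonds. They also showed that a suitable bond-dependent $m$ with $x>0$ has at least one unstable direction, already for some $\beta<1$. Convexity on parts of the cube is proved in \cite{gay,cel}. Jekel, Sandhu and Shi \cite{jss} obtained spectral estimates that are uniform over diagonal perturbations from concentration of measure. For the generalized TAP free energy, Pei \cite{pei} bounds the number of eigenvalues beyond a fixed threshold by an arbitrarily small multiple of $N$, uniformly over the points at an upper deviation level. To our knowledge, the order of the largest number of unstable directions on the cube has not been determined.

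For Gaussian bonds and $\beta\ne1$ we find this order. For $\beta>1$ we also find how deep the negative eigenvalues can lie. The next section contains the statements and the upper bounds, and the section after it the matching construction. Three random matrix estimates are proved in the appendix.

\section{Stability analysis on the whole cube}

Let $J_{ij}=J_{ji}$, $i<j$, be independent centered Gaussians of variance $1/N$, and let $J_{ii}=0$. The TAP free energy
\[
F=-\frac12\sum_{ij}J_{ij}m_im_j-\sum_ih_im_i-\frac{N\beta}4(1-q_2)^2+\frac1{2\beta}\sum_{i,\pm}(1\pm m_i)\ln\frac{1\pm m_i}2
\]
has the Hessian, or inverse susceptibility matrix,
\[
H_{ij}(m)=\delta_{ij}\big\{\beta^{-1}(1-m_i^2)^{-1}+\beta(1-q_2)\big\}-J_{ij}-2\beta N^{-1}m_im_j ,
\]
which does not depend on the fields $h_i$. Let $\cN(B,E)$ be the number of eigenvalues of a symmetric matrix $B$ that are smaller than $E$, and put
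\[
\ell_N=(\ln N/N)^{1/3}.
\]
Throughout, $\beta>0$ is fixed and $N$ is large. Unless stated otherwise, the positive constants $c,C$ depend only on $\beta$. They may change from line to line.

\begin{theorem}\label{main}
With probability at least $1-N^{-2}$ the following holds for all $E\in[0,c]$, where $\varepsilon=\max(E,\ell_N)$.
\begin{itemize}
\item[(a)] Every $m\in(-1,1)^N$ satisfies $\cN(H(m),-E)\le C\varepsilon^{-3/2}\ln(1/\varepsilon)$.
\item[(b)] If $\beta>1$, some $m$ obeying both conditions (\ref{cond}) satisfies $\cN(H(m),-E)\ge c\,\varepsilon^{-3/2}\ln(1/\varepsilon)$.
\item[(c)] If $\beta<1$, every $m$ satisfies $\cN(H(m),0)\le C$.
\end{itemize}
\end{theorem}

Write $\lambda_j$ for the $j$-th smallest eigenvalue and $\asymp$ for equality up to constant factors. For $\beta>1$ the theorem gives
\[
\max_m\cN(H(m),0)\asymp\sqrt{N\ln N},\qquad
\inf_m\lambda_j(H(m))\asymp-\Big(\frac{\ln j}j\Big)^{2/3}\quad\text{for } C\le j\le c\sqrt{N\ln N}.
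\]

We first bring $H$ to a convenient form. Brackets $\av\cdot$ denote the average of a vector or the normalized trace of a matrix. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Adding independent centered Gaussian diagonal entries of variance $2/N$ to $J$ gives a GOE matrix $W$. For $a\in(0,\beta]^N$ put
\[
A=\mathrm{diag}(a_i),\qquad K(a)=K(a,W)=A^{-1}+\av a-W,\qquad x=1-\av{a^2},\qquad p=\av{a^3}.
\]
For $a_i=\beta(1-m_i^2)$ this $x$ agrees with (\ref{cond}), and $H(m)=K(a)+\mathrm{diag}(W_{ii})-2\beta mm^T/N$. We have $\max_i|W_{ii}|\le4\ell_N^{3/2}$ outside an event of probability $2N^{-3}$. In that case, for all $m$ and $E$,
\begin{equation}\label{HK}
\cN(K(a),E-4\ell_N^{3/2})\le\cN(H(m),E)\le\cN(K(a),E+4\ell_N^{3/2})+1 .
\end{equation}

The region $x<0$ can be folded onto the convex set $\cA=\{a\in(0,\beta]^N:x\ge0\}$. Let $\theta=0$ if $x\ge0$. Otherwise let $\theta>0$ be the unique solution of $\av{a^2/(1+\theta a)}=1$. Put $\tilde a=a/(1+\theta a)$. Then $1/\tilde a_i=1/a_i+\theta$, $\av a-\av{\tilde a}=\theta\av{a\tilde a}=\theta$ and $\av{\tilde a^2}\le\av{a\tilde a}\le1$. Hence
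\begin{equation}\label{fold}
K(a)=K(\tilde a),\qquad\tilde a\in\cA .
\end{equation}

For $a\in\cA$ and $z$ with $\Re z\le0$, $\eta=\Im z>0$ and $r=|z|^{1/2}\le1$, define
\[
G=(K(a)-z)^{-1},\qquad g=\av G,\qquad\rho=\sqrt{x^2-4pz},\qquad\delta_*=\delta_*(a,z)=\frac{2z}{x+\rho},
\]
with the principal square root. Thus $\delta_*$ solves $p\delta^2-x\delta+z=0$, which is the quadratic equation of \cite{p01}, and $2p\delta_*=x-\rho$. Since $\Re\rho^2\ge0$, $|\rho|^2\ge\max(x^2,4p|z|)$ and $(1-x)^{3/2}\le p\le\beta$, we have
\begin{equation}\label{rho}
|\arg\rho|\le\pi/4,\qquad|x+\rho|\ge|\rho|\ge cr,\qquad|\delta_*|\le Cr .
\end{equation}
Our substitute for Pastur's theorem is an estimate with Gaussian tails.

\begin{lemma}\label{local}
For $0<\gamma\le1$ there is a constant $C_\gamma$, depending on $\beta$ and $\gamma$, with the following property. Let $a\in\cA$, $\Re z\le0$, $\Im z\ge\gamma|z|/2$, $C_\gamma|z|\le t\le r/C_\gamma$ and $N|z|t\ge\sqrt N$. Outside an event of probability $\exp\{-(N|z|t)^2/C_\gamma\}$,
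\[
|g-\av a-\delta_*|\le t,\qquad\big|\av{AG}-1+(x+\rho)/2\big|\le t .
\]
\end{lemma}

It yields the local susceptibility at all points of the cube at once.

\begin{theorem}\label{susc}
With probability at least $1-N^{-2}$, for all $m\in(-1,1)^N$ and all $\eta\in[C\ell_N,c]$,
\[
\Big|N^{-1}\Tr(H(m)-i\eta)^{-1}-\{\beta(1-q_2)-\theta\}-\delta_*(\tilde a,i\eta)\Big|\le C\big(\eta+\ell_N^{3/2}/\eta\big).
\]
\end{theorem}

At the smallest allowed $\eta$, the regularized local susceptibility is therefore $\beta(1-q_2)-\theta$ up to an error $C(\ln N/N)^{1/6}$. For small negative $x$ one has $\theta=-x/p+O(x^2)$, which gives the value $\beta(1-q_2)+x/p$ found in \cite{p01}.

\begin{proof}
Use Lemma \ref{local} with $z=i\eta$ and $t=C'(\eta+\ell_N^{3/2}/\eta)$, so that $(N\eta t)^2\ge C'^2N\ln N$. When $\|W\|\le N$, the functions $g$ and $\delta_*$ are $N^C$-Lipschitz in $(a,\eta)$ (see the appendix). It thus suffices to take a union bound over a net of $e^{CN\ln N}$ points. For large $C'$ we obtain, with probability at least $1-e^{-N}$,
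\begin{equation}\label{unif}
|g(i\eta)-\av a-\delta_*(a,i\eta)|\le C\big(\eta+\ell_N^{3/2}/\eta\big)\qquad\text{for all }a\in\cA,\ \eta\in[C\ell_N,c].
\end{equation}
Now apply (\ref{fold}) and pass from $K(a)$ to $H(m)$. The diagonal term has norm at most $4\ell_N^{3/2}\le\eta/2$. By the resolvent identity and $\av{G^*G}=\Im g/\eta$, it changes $g$ by at most $8\ell_N^{3/2}\,\Im g/\eta$. The rank one term changes $g$ by at most $\pi/(N\eta)$.
\end{proof}

The trace in (\ref{unif}) counts eigenvalues near zero, but says little about those far below zero. These need a separate estimate.

\begin{lemma}\label{tails}
Let $a\in\cA$ and $CN^{-1/3}\le\ell\le c$. Then
\begin{align}
\P\{\cN(K(a),\ell)>CN\ell^{3/2}\}&\le\exp(-cN^2\ell^3),\label{t1}\\
\P\{\cN(K(a),-2\ell)>2u\}&\le\exp(-cuN\ell^{3/2})\qquad\text{for }C\ell^{-3/2}\le u\le cN\ell^{3/2}.\label{t2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(a)]
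Round each $a_i$ upwards to a multiple $a_i'$ of $\beta/\lceil2\beta/\ell\rceil$. Then
\begin{equation}\label{round}
K(a)\ge K(a')-\ell/2,\qquad\text{and $a'$ takes at most $(C/\ell)^N$ values.}
\end{equation}
By (\ref{fold}), Lemma \ref{tails} applies to every $K(a')$. Take $u=C'\ell^{-3/2}\ln(1/\ell)$, with $C'$ so large that (\ref{t2}), summed over $a'$, is at most $e^{-N}$. This $u$ is admissible for $\ell\ge C''\ell_N$ if $C''$ is large. By (\ref{HK}) we then have $\cN(H(m),-3\ell)\le2u+1$ for all $m$. A union bound over dyadic $\ell$ settles the case $E\ge6C''\ell_N$. For smaller $E$ use (\ref{t1}) in the same way at $\ell=C''\ell_N$, increasing $C''$ if necessary. It gives $\cN(H(m),0)\le C\sqrt{N\ln N}$ for all $m$.
\end{proof}

The third estimate expresses semi-convexity in the mean, for one system or for two coupled systems with the same bonds. Bounds of this form go back to Lehner \cite{lehner}, and we claim no novelty for deriving them by Gaussian comparison.

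\begin{lemma}\label{comp}
Let $d\in\{1,2\}$. Let $B_1,\dots,B_N$ be deterministic positive definite $d\times d$ matrices of norm at most $2\beta+1$, with average $\bar B$. Put $\mathbf K=\bigoplus_i(B_i^{-1}+\bar B)-W\otimes I_d$. For $1\le k\le N$ and $y>0$,
\[
\P\Big\{k^{-1}\sum_{j\le k}\lambda_j(\mathbf K)<-CN^{-1/2}-y\Big\}\le\exp(-Nky^2/8).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $\vartheta=(1-\beta)/\beta$ and $b=a/(1-\vartheta a)\in(0,1]^N$. Then
\[
K(a)-K(b)=\vartheta(1-\av{ab})\ge\sigma\equiv(1-\beta)^2/\beta .
\]
Lemma \ref{comp} with $d=1$ and $B_i=b_i$ gives $\P\{\lambda_k(K(a))<\sigma/2\}\le e^{-cNk}$. Use (\ref{round}) with a fixed small $\ell\le\sigma/2$, and take for $k$ a large constant. With probability at least $1-e^{-N}$ we get $\lambda_k(K(a))\ge\sigma/4$ for all $a$. Now (\ref{HK}) completes the proof.
\end{proof}

\section{Construction of the unstable directions}

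We turn to Theorem \ref{main}(b), so let $\beta>1$. The bonds are split into a large and a small independent part. The large part assigns to each $a$ a space of $k$ soft modes, and these spaces are far apart for different $a$. Among very many $a$ there is then one for which the small part lowers a fixed fraction of the soft modes by an atypical amount.

Let $L$ be a large constant, to be fixed at the end. Until then $c$ and $C$ do not depend on $L$. Consider a scale $\ell\in[C_1\ell_N,\ell_0]$, where $C_1=C_1(\beta)$ is large and $\ell_0=\ell_0(\beta,L)$ is small. Put
\[
\Lambda=\ln\frac1\ell,\qquad\tau=\frac{\sqrt\ell}L,\qquad\ell'=L^2\ell,\qquad k=\Big\lfloor\frac\Lambda{L^3\ell^{3/2}}\Big\rfloor,\qquad\omega=\sqrt{\frac{\tau\Lambda}k}.
\]
Since $N\ell^3\ge\Lambda$, these quantities satisfy
\begin{equation}\label{par}
k\le N\ell^{3/2}/L^3,\qquad k^2\le N\Lambda,\qquad L\ell\le\omega\le2L\ell .
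\end{equation}
Each assertion below holds outside an event of probability $Ce^{-cN}$.

\paragraph{The candidates.}
Fix $\alpha,\kappa>0$ with $\max(1,9\beta^2/16)<\alpha^2-\kappa<\alpha^2+\kappa<\beta^2$, and let $n=\lfloor N/(2\alpha^2)\rfloor-1$. Choose a maximal subset of $[0,\kappa]^n$ whose points have mutual Euclidean distances at least $\sqrt n\,\ell^{1/8}$. To each of its points $y$ assign the vector $a$ with
\[
a_i^2=\alpha^2+y_i,\qquad a_{n+i}^2=\alpha^2-y_i\qquad(i\le n).
\]
The other entries take the common positive value, of order $N^{-1/2}$, for which $\sum_ia_i^2=N-1$. Call this family $\cC$. Comparison of volumes and the choice of the distances give
\begin{equation}\label{family}
cN\Lambda\le\ln|\cC|\le CN\Lambda,\qquad\av{(a-a')^2}\ge c\,\ell^{1/4}\quad\text{for distinct }a,a'\in\cC .
\end{equation}
The magnetizations $m_i=(1-a_i/\beta)^{1/2}$ obey (\ref{cond}). Indeed $x=1/N$, and since $\beta-a_i\le a_i/3$ for $i\le2n$, we have $2\beta^2(q_2-q_4)=2\av{a(\beta-a)}\le2/3+o(1)$.

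\paragraph{The soft modes.}
Write $W=\sqrt{1-\tau}\,W_0+\sqrt\tau\,W_1$ with independent GOE matrices $W_0,W_1$. With $b=\sqrt{1-\tau}\,a\in\cA$ there is the exact relation
\begin{equation}\label{split}
K(a,W)=\sqrt{1-\tau}\,K(b,W_0)+\tau\av a-\sqrt\tau\,W_1 .
\end{equation}
We use (\ref{unif}) both for $W$ and for $W_0$. Let $V_a$ be the $N\times k$ matrix of orthonormal eigenvectors of $K(b,W_0)$ for its $k$ lowest eigenvalues, and let $P_a=V_aV_a^T$. We claim that
\begin{equation}\label{soft}
V_a^TK(b,W_0)V_a\le C\ell\qquad\text{for all }a\in\cC .
\end{equation}
At $b$ we have $x\le\tau+1/N\le\sqrt\ell$. Hence $\delta_*(b,i\ell)$ has modulus at least $c\sqrt\ell$ and argument in $[\pi/2,3\pi/4]$, and (\ref{unif}) gives $\Im g(i\ell)\ge c\sqrt\ell$. For $y\ge\ell$ the number of eigenvalues in $[-y,y]$ is at most $CNy^{3/2}$. For $y\le c$ this follows from (\ref{unif}) and the bound $2Ny\,\Im g(iy)$ on that number, and otherwise it is trivial. Summing over dyadic $y$, the eigenvalues with $|\lambda|>C_2\ell$ contribute at most $C\sqrt{\ell/C_2}$ to $\Im g(i\ell)$. Every other eigenvalue contributes at most $1/(N\ell)$. For large $C_2$ there are therefore at least $cN\ell^{3/2}$ eigenvalues in $[-C_2\ell,C_2\ell]$. By (\ref{par}) this exceeds $k$ for large $L$, which proves (\ref{soft}).

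\paragraph{Separation of the soft modes.}
Next we show that
\begin{equation}\label{sep}
\Tr P_aP_{a'}\le k/2\qquad\text{for all distinct }a,a'\in\cC .
\end{equation}
Eigenvector decorrelation for a given pair of deformations is studied in \cite{cehk}. Here it is needed for $e^{CN\Lambda}$ pairs at once. We obtain it by coupling two replicas, a device familiar from \cite{tal}.

Let $\zeta=\ell^{1/3}$ and apply Lemma \ref{comp} to $W_0$ with
\[
B_i^{-1}=\begin{pmatrix}1/b_i&-\zeta\\-\zeta&1/b_i'\end{pmatrix},\qquad
B_i=\frac1{1-\zeta^2b_ib_i'}\begin{pmatrix}b_i&\zeta b_ib_i'\\\zeta b_ib_i'&b_i'\end{pmatrix}.
\]
Up to an error of norm $C\zeta^2$, the matrix $\mathbf K$ equals
\[
\begin{pmatrix}K(b,W_0)&-\mu\\-\mu&K(b',W_0)\end{pmatrix},\qquad
\mu=\zeta(1-\av{bb'})\ge\tfrac12\zeta\av{(b-b')^2}\ge c\,\zeta\ell^{1/4}.
\]
Take $y=\zeta^2$ in the lemma. The exponent $Nk\zeta^4/8$ is at least $N\Lambda\ell^{-1/6}/(16L^3)$, so for small $\ell_0$ a union bound over all pairs is possible. For every pair we obtain $\sum_{j\le k}\lambda_j(\mathbf K)\ge-Ck\zeta^2$.

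Choose an orthogonal matrix $O$ with $\Tr V_a^TV_{a'}O=\|V_a^TV_{a'}\|_1$. Stack $V_a/\sqrt2$ on $V_{a'}O/\sqrt2$ and use the $k$ orthonormal columns as trial vectors. By (\ref{soft}),
\[
\sum_{j\le k}\lambda_j(\mathbf K)\le Ck\zeta^2-\mu\|V_a^TV_{a'}\|_1 .
\]
Hence $\Tr P_aP_{a'}=\|V_a^TV_{a'}\|_F^2\le\|V_a^TV_{a'}\|_1\le Ck\ell^{1/12}$, and (\ref{sep}) follows.

\paragraph{The choice of $a$.}
Condition on $W_0$ and let $X_a=\sqrt\tau\,V_a^TW_1V_a$. The variables $\Tr X_a$ are centered and jointly Gaussian. By (\ref{sep}),
\[
\E(\Tr X_a-\Tr X_{a'})^2=\frac{2\tau}N\|P_a-P_{a'}\|_F^2\ge\frac{2\tau k}N .
\]
Sudakov's inequality and (\ref{family}) give $\E\max_a\Tr X_a\ge c\sqrt{\tau k\Lambda}=ck\omega$. Also $\E\|X_a\|_F^2=\tau k(k+1)/N\le2k\omega^2$ by (\ref{par}). As functions of $W_1$, the maximum is $\sqrt{\tau k}$-Lipschitz and $\|X_a\|_F$ is $\sqrt\tau$-Lipschitz. Gaussian concentration, with a union bound over $\cC$ for the norms, yields
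\[
\max_{a\in\cC}\Tr X_a\ge2c_1k\omega,\qquad\max_{a\in\cC}\|X_a\|_F\le C\sqrt k\,\omega .
\]
Let $a^*$ maximize the trace. The eigenvalues of $X_{a^*}$ that are at least $c_1\omega$ sum to at least $c_1k\omega$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{gain}
X_{a^*}\text{ has at least $c_2k$ eigenvalues in }[c_1\omega,\infty),
\end{equation}
where $c_1,c_2>0$ do not depend on $L$.

\paragraph{Cancellation of the shift.}
The term $\tau\av a$ in (\ref{split}) is much larger than $\omega$. It is cancelled by the coupling of the soft modes to the remaining ones. Complete $V_a$ to an orthogonal matrix $(V_a,V_a^\perp)$, depending only on $W_0$, and put
\[
K_a^\perp=(V_a^\perp)^TK(a,W)V_a^\perp,\qquad Y_a=(V_a^\perp)^TW_1V_a,\qquad R_a=\varphi(K_a^\perp),\qquad\varphi(\lambda)=\frac{\mathbf 1\{\lambda>\ell'\}}{\lambda+2\ell}.
\]
For all real $\lambda$,
\[
\varphi(\lambda)\ge\frac{\lambda-\ell'}{\lambda^2+\ell'^2},\qquad\varphi(\lambda)^2\le\frac2{\lambda^2+\ell'^2}.
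\]
Averaged over the spectrum of $K(a,W)$, the right sides give $\Re g-\Im g$ and $2\,\Im g/\ell'$ at $z=i\ell'$. There $|g-\av a|\le C\sqrt{\ell'}$ by (\ref{unif}). By interlacing, the passage from $K(a,W)$ to $K_a^\perp$ changes $\Tr\varphi$ by at most $2k/\ell'$ and $\Tr\varphi^2$ by at most $2k/\ell'^2$. With (\ref{par}) we find for all $a\in\cC$
\begin{equation}\label{R}
N^{-1}\Tr R_a\ge\av a-C\sqrt{\ell'},\qquad N^{-1}\Tr R_a^2\le C/\sqrt{\ell'},\qquad\|R_a\|\le1/\ell' .
\end{equation}

Let $D_a=Y_a^TR_aY_a-N^{-1}(\Tr R_a)I_k$. Fix $a$ and condition on $W_0$ and $K_a^\perp$, assuming that (\ref{R}) holds for this $a$. The entries of $Y_a$ are then independent centered Gaussians of variance $1/N$. For symmetric $S$ with $\|S\|\le1$, the variable $\Tr SD_a$ is a centered quadratic form in standard Gaussians with matrix $S\otimes R_a/N$. Moreover $\|D_a\|_1\le2\max_S\Tr SD_a$, where $S$ runs over a $\frac12$-net of this unit ball with at most $5^{k^2}$ points. Apply the Hanson-Wright inequality with failure probability $2e^{-CN\Lambda}$. By (\ref{par}) and (\ref{family}) we may sum over $S$ and $a$. Thus for all $a\in\cC$
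\begin{equation}\label{D}
\tau\|D_a\|_1\le C\tau\Big(\frac{\sqrt{k\Lambda}}{\ell'^{1/4}}+\frac\Lambda{\ell'}\Big)=Ck\omega\Big(\frac{\sqrt\tau}{\ell'^{1/4}}+\frac\omega{\ell'}\Big)\le\frac{Ck\omega}L .
\end{equation}

Now use the columns of $T=V_a+\sqrt\tau\,V_a^\perp R_aY_a$ as trial vectors. By (\ref{split}) the off-diagonal block of $K(a,W)$ is $-\sqrt\tau\,Y_a$. Since $R_a(K_a^\perp+2\ell)R_a=R_a$,
\begin{align*}
T^T\{K(a,W)+2\ell\}T&=\sqrt{1-\tau}\,V_a^TK(b,W_0)V_a+\tau\av a+2\ell-X_a-\tau Y_a^TR_aY_a\\
&\le-X_a-\tau D_a+C\ell .
\end{align*}
The second line uses (\ref{soft}), (\ref{R}) and $\tau\sqrt{\ell'}=\ell$. Take $a=a^*$. By (\ref{D}), at most $Ck/L$ eigenvalues of $\tau D_a$ exceed $c_1\omega/3$ in modulus, and by (\ref{par}) we have $C\ell\le C\omega/L$. We now fix $L$ large. Then (\ref{gain}) shows that the right side is negative definite on a subspace of dimension at least $c_2k/2$. Hence $\cN(K(a^*),-2\ell)\ge c_2k/2$, and by (\ref{HK}) the corresponding $m$ satisfies
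\[
\cN(H(m),-\ell)\ge c\,\ell^{-3/2}\ln(1/\ell).
\]
This holds simultaneously for the $O(\ln N)$ dyadic values of $\ell$ in $[C_1\ell_N,\ell_0]$. Given $E\le\ell_0/2$, take the smallest of them that is at least $E$. Theorem \ref{main}(b) follows.\qed

\section{Conclusions}

For Gaussian bonds, the semi-convexity found in \cite{p01} holds to leading order for all magnetizations simultaneously, however they depend on the bonds. For $\beta>1$ the number of exceptional directions is of order $\sqrt{N\ln N}$ in the worst case, and the conditions (\ref{cond}) do not reduce this order. The points constructed above have $x>0$, where the modified TAP equations of \cite{p01} coincide with the original ones. The stability which those equations assign to this region is therefore also a leading order statement.

Every $m$ solves the TAP equations for one choice of the fields. The upper bounds thus cover all solutions in all fields, whereas the points in Theorem \ref{main}(b) belong to fields that depend on the bonds. We prove no lower bound for solutions in a prescribed field. At $\beta=1$ we have only the upper bound, and non-Gaussian bonds are not treated.

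\section{Appendix}

We use the following standard facts \cite{ver,at}.
\begin{itemize}
\item \emph{Concentration.} If $\Phi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\P\{\Phi(W)-\E\Phi(W)\ge y\}\le e^{-Ny^2/4}$.
\item \emph{Sudakov-Fernique.} Of two Gaussian processes with the same mean function, the one whose increments all have the larger variance has the larger expected supremum.
\item \emph{Sudakov.} If the increments of $n$ centered jointly Gaussian variables have variance at least $\sigma^2$, their expected maximum is at least $c\sigma\sqrt{\ln n}$.
\item \emph{Hanson-Wright.} For a standard Gaussian vector $\xi$, the bound $|\xi^TS\xi-\Tr S|\le C(\|S\|_F\sqrt y+\|S\|y)$ fails with probability at most $2e^{-y}$.
\end{itemize}

Lemmas \ref{local} and \ref{tails} rest on recursive moment estimates for loop equations. Gaussian tails were obtained in this way for $\beta$-ensembles by Bourgade, Mody and Pain \cite{bmp}. For large deviations of a single extreme eigenvalue of a deformed GOE matrix see \cite{mck,bg}.

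Let $\partial_{ij}$ be the derivative with respect to $W$ in the direction $Z_{ij}=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$, and write $|\nabla\phi|^2=\sum_{ij}|\partial_{ij}\phi|^2$. For a matrix valued Lipschitz function $\Xi$ and matrices $S,T$,
\begin{equation}\label{ibp}
\E\,\Tr W\Xi=\frac1N\sum_{ij}\E(\partial_{ij}\Xi)_{ji},\qquad\sum_{ij}(SZ_{ij}T)_{ji}=\Tr S\,\Tr T+\Tr ST^T .
\end{equation}

\paragraph{Continuity in $a$.}
The event $\|W\|\le N$ fails with probability at most $e^{-cN^3}$. Suppose that on this event $\Phi\ge0$ is $N^C$-Lipschitz on $\cA$ and tends to zero as $a\to0$. If $\Phi(a)>2$, then $\Phi\in[1,2]$ at one of polynomially many equally spaced points between $0$ and $a$. Thus
\begin{equation}\label{ray}
\P\{\Phi(a)>2\}\le N^C\sup_{b\in\cA}\P\{1\le\Phi(b)\le2\}+e^{-cN^3}.
\end{equation}
The Lipschitz bounds we need follow from $dK=-A^{-1}(dA)A^{-1}+d\av a$. For $\eta\ge1/N$ the matrix $A^{-1}G=I+(W+z-\av a)G$ has norm at most $CN^2$, so $G$ is $N^C$-Lipschitz in $(a,z)$. The same is true of $\delta_*$ by (\ref{rho}). Similarly, a unit eigenvector $v$ of $K(a)$ with eigenvalue in $[-1,1]$ has $|A^{-1}v|\le CN$. So $\Tr f(K(a))$ is $N^C$-Lipschitz whenever $f'$ is supported in $[-1,1]$ and $|f'|\le N$.

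Below, $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported in $[1/2,3]$.

\begin{proof}[Proof of Lemma \ref{local}]
Constants may depend on $\gamma$ here. By rescaling $t$, it suffices to prove the two bounds with $Ct$ in place of $t$. Put $\delta=g+z-\av a$ and $e=\delta-\delta_*$. Where $|e|\le3t$ we have $\Im g\le|\delta|\le Cr$. As $r\le C_\gamma^{-2}$ is small, $M=(A^{-1}-\delta)^{-1}$ then has norm at most $2\beta$. From $K-z=M^{-1}+g-W$ we get
\[
\Delta_X\equiv\av{X(G-M)}=\av{WGXM}-g\av{GXM},\qquad X\in\{I,A\}.
\]
We have $\partial_{ij}G=GZ_{ij}G$ and $\|G\|_F^2=N\,\Im g/\eta\le CNr/\eta$. Hence
\[
|\nabla\av{XG}|\le2\|G\|_F/(N\eta)\le C\Gamma,\qquad\Gamma=\{r/(N\eta^3)\}^{1/2}.
\]

Let $\phi(W)$ be Lipschitz and supported in $\{|e|\le3t\}$, with $|\nabla\phi|\le\Gamma\phi_1$. Apply (\ref{ibp}) to $\Xi=GXM\phi$. The derivative of $G$ produces $g\av{GXM}\phi$, which cancels, and a remainder of size at most $CN^{-2}\|G\|_F^2|\phi|$. By Cauchy-Schwarz, the derivatives $\partial_{ij}M=M^2\partial_{ij}g$ and $\partial_{ij}\phi$ contribute at most $CN^{-2}\|G\|_F\Gamma(|\phi|+\phi_1)$. Since $N\eta\ge1$,
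\begin{equation}\label{stein}
|\E\Delta_X\phi|\le Cr\,\E\Big[\frac{|\phi|}{N\eta}+\frac{\phi_1}{(N\eta)^2}\Big].
\end{equation}

The quantity $\Delta_I$ is a function of $\delta$ alone. Expanding $M$ in $\delta$ gives
\[
\Delta_I=x\delta-p\delta^2-z+O(r^3)=e(\rho-pe)+O(r^3),\qquad d\Delta_I/d\delta=\rho-2pe+O(r^2).
\]
Let $\psi=\chi(|e|/t)$. On its support, (\ref{rho}) and $C_\gamma r^2\le t\le r/C_\gamma$ imply $|\Delta_I|\ge ct|\rho|$ and $|d\Delta_I/d\delta|\le C|\rho|$. For an integer $s\ge1$ take $\phi=\psi^s/\Delta_I$. Then $|\phi|\le C\psi^s/(tr)$, and we may take $\phi_1=Cs\psi^{s-1}/(t^2r)$. So (\ref{stein}) gives
\begin{equation}\label{rec}
\E\psi^s\le\frac C{N\eta t}\,\E\psi^s+\frac{Cs}{(N\eta t)^2}\,\E\psi^{s-1}.
\end{equation}
The first term on the right can be absorbed on the left. Iteration up to $s=\lfloor c(N\eta t)^2\rfloor$ yields $\P\{\psi=1\}\le e^{-c(N\eta t)^2}$. As $a\to0$, both $\delta$ and $\delta_*$ tend to $z$. Hence (\ref{ray}) applies to $\Phi=|e|/t$. Because $cN\le(N\eta t)^2\le N^2$, it gives $\P\{|e|>2t\}\le e^{-c(N\eta t)^2}$. Since $|z|\le t$, this is the first bound.

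For the second let $\psi=\chi_0(|e|/t)\chi_1(|\Delta_A|/t)$, with smooth cutoffs taking values in $[0,1]$. Here $\chi_0$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, while $\chi_1$ equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $\phi=\psi^s/\Delta_A$ we have $|\phi|\le2\psi^s/t$, and we may take $\phi_1=Cs\psi^{s-1}/t^2$. So (\ref{rec}) holds again, and $\P\{|e|\le2t,\ |\Delta_A|\ge t\}\le e^{-c(N\eta t)^2}$. Finally, $|e|\le2t$ implies
\[
\av{AM}=1-x+p\delta+O(r^2)=1-(x+\rho)/2+O(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{tails}]
Let $\eta=\gamma\ell$ and $z=-\ell+i\eta$, with a small $\gamma$. Up to (\ref{force}) the constants $c,C,C_0$ do not depend on $\gamma$. The arguments of $-z$ and of $x+\rho$ lie in $[-\gamma,0]$, so $\Re\delta_*\le0$ and $|\Im\delta_*|\le C\gamma\sqrt\ell$. Apply Lemma \ref{local} with $t$ a sufficiently small multiple of $\gamma\sqrt\ell$. This is allowed if the constants delimiting the range of $\ell$ are chosen after $\gamma$. We obtain an event $\mathcal G$, with $\P(\mathcal G^c)\le\exp(-c_\gamma N^2\ell^3)$, on which
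\begin{equation}\label{good}
\Re g\le\av a+\gamma\sqrt\ell,\qquad\Im g\le C\gamma\sqrt\ell,\qquad\Re\av{AG}\le1-(c-\gamma)\sqrt\ell .
\end{equation}

Let $f$ be smooth and non-increasing, equal to $1$ below $-\ell-\eta$ and to $0$ above $-\ell$, with $|f'|\le2/\eta$. Let $(\lambda_j,v_j)$ be the eigenpairs of $K=K(a)$, and put
\[
f_j=f(\lambda_j),\qquad U=\sum_jf_j,\qquad\alpha_j=v_j^TAv_j\in(0,\beta],\qquad\kappa_{jl}=\frac{f_j-f_l}{\lambda_l-\lambda_j}\in[0,2/\eta],
\]
with $\kappa_{jl}=-f'(\lambda_j)$ if $\lambda_l=\lambda_j$. Then
\[
\partial_{ii'}f(K)=\sum_{jl}\kappa_{jl}v_jv_j^TZ_{ii'}v_lv_l^T,\qquad\partial_{ii'}U=-2f'(K)_{ii'},\qquad v_j^TAWv_j=1+(\av a-\lambda_j)\alpha_j .
\]
For a smooth function $\Psi$, eq.\ (\ref{ibp}) with $\Xi=f(K)A\Psi(U)$ therefore reads
\begin{gather}
\E[Y\Psi(U)]=\frac2N\,\E\Big[\Psi'(U)\sum_jf_j\kappa_{jj}\alpha_j\Big],\label{loop}\\
Y=\sum_jf_j\{1+(\av a-\lambda_j)\alpha_j\}-\frac1N\sum_{jl}(1+\delta_{jl})\kappa_{jl}\alpha_l .\nonumber
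\end{gather}

We bound $Y$ from below. Let $\mathcal I=\{j:\lambda_j\le-\ell+\eta\}$ and $\nu=|\mathcal I|$. Pairs with both indices outside $\mathcal I$ do not contribute to the last term of $Y$. Pairs inside $\mathcal I$ contribute at most $C\nu^2/(N\eta)$. For $j\in\mathcal I$ and $l\notin\mathcal I$ we have $\kappa_{jl}\le f_j/(\lambda_l+\ell)$. Since $f_j\lambda_j\le0$,
\[
Y\ge\sum_jf_j\{1-w_A+(\av a-w)\alpha_j\}-\frac{C\nu^2}{N\eta},
\]
where $w=N^{-1}\sum_{l\notin\mathcal I}(\lambda_l+\ell)^{-1}$ and $w_A=N^{-1}\sum_{l\notin\mathcal I}\alpha_l(\lambda_l+\ell)^{-1}$. The function $(y+\eta)/(y^2+\eta^2)$ is at least $1/y$ for $y>\eta$ and at least $-1/\eta$ everywhere. Taking $y=\lambda_l+\ell$ gives
\[
w\le\Re g+\Im g+\frac\nu{N\eta},\qquad w_A\le\Re\av{AG}+\beta\,\Im g+\frac{\beta\nu}{N\eta}.
\]
Put $u_0=\gamma^2N\ell^{3/2}$. On $\mathcal G$ we have $\nu\le U+2N\eta\,\Im g\le U+C_0u_0$. For $1\le u\le u_0$ define the event
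\[
\mathcal B=\mathcal G^c\cup\{U\le3u,\ \nu>(C_0+3)\sqrt{uu_0}\}.
\]
If $u/2\le U\le3u$ and $\mathcal B$ does not occur, then $\nu/(N\eta)\le C\gamma\sqrt\ell$ and $\nu^2/(N\eta)\le C\gamma u\sqrt\ell$. By (\ref{good}),
\begin{equation}\label{force}
Y\ge(c-C\gamma)\,u\sqrt\ell .
\end{equation}
We fix $\gamma=\gamma(\beta)$ so small that this coefficient is positive.

Let $\psi=\chi(U/u)$ and use (\ref{loop}) with $\Psi(U)=\psi^s$. The right side is at most $Cs(N\eta)^{-1}\E\psi^{s-1}$. Also $|Y|\le N^C(1+\|W\|)$, because $K\ge-W$. Hence
\[
\E\psi^s\le\frac{Cs}{uN\ell^{3/2}}\,\E\psi^{s-1}+N^C\,\P(\mathcal B)^{1/2}.
\]
Iterate this as long as the first factor is at most $1/2$, and then apply (\ref{ray}) to $\Phi=U/u$. Since $\cN(K,-2\ell)\le U$, we find
\begin{equation}\label{step}
\P\{\cN(K(a),-2\ell)>2u\}\le N^C\Big\{e^{-cuN\ell^{3/2}}+\sup_{\cA}\P(\mathcal B)^{1/2}\Big\}.
\end{equation}

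First take $u=u_0$. Then $\mathcal B=\mathcal G^c$, and the right side of (\ref{step}) is at most $\exp(-cN^2\ell^3)$. The number of eigenvalues in $[-2\ell,2\ell]$ is at most $4N\ell\,\Im g(2i\ell)$. By Lemma \ref{local} this is at most $CN\ell^{3/2}$, with a failure probability of the same form. This proves (\ref{t1}).

Now let $C'\ell^{-3/2}\le u\le u_0$, so that $uu_0\ge\gamma^2C'N$. Apply (\ref{t1}) at the scale $\ell_1\le\ell$ defined by $CN\ell_1^{3/2}=\sqrt{uu_0}$, which is admissible for large $C'$. As $\nu\le\cN(K,0)$, we get $\P(\mathcal B)\le\P(\mathcal G^c)+e^{-cuu_0}$. Substitution in (\ref{step}) proves (\ref{t2}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}]
Write a unit vector of $\mathbb R^{Nd}$ as an $N\times d$ matrix $V$ with rows $v_i^T$, and let $Q=V^TV$. Then
\[
-\lambda_1(\mathbf K)=\max_V\Big\{\Tr V^TWV-\sum_iv_i^TB_i^{-1}v_i-\Tr\bar BQ\Big\}.
\]
The inequality of Araki and Yamagami \cite{ay} states that $\|(SS^T)^{1/2}-(TT^T)^{1/2}\|_F^2\le2\|S-T\|_F^2$. For $S=VQ^{1/2}$ one has $(SS^T)^{1/2}=VV^T$. Therefore
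\[
\frac2N\|VV^T-V'V'^T\|_F^2\le\frac4N\|VQ^{1/2}-V'Q'^{1/2}\|_F^2 .
\]
The left side is the variance of an increment of $\Tr V^TWV$. The right side is the corresponding variance for $2N^{-1/2}\sum_i\xi_i^TQ^{1/2}v_i$, with independent standard Gaussian vectors $\xi_i\in\mathbb R^d$. By the Sudakov-Fernique inequality we may replace the first process by the second. Completing the square in each $v_i$ gives
\[
-\E\lambda_1(\mathbf K)\le\E\max_Q\frac1N\sum_i\Tr\big\{Q^{1/2}B_iQ^{1/2}(\xi_i\xi_i^T-I_d)\big\}\le CN^{-1/2}.
\]
The last step holds because the entries of $Q^{1/2}$ are bounded by $1$, and their coefficients are $d^4$ centered averages of variance $O(1/N)$. The function $k^{-1}\sum_{j\le k}\lambda_j(\mathbf K)$ is at least $\lambda_1(\mathbf K)$ and is $\sqrt{2/k}$-Lipschitz in $W$. Gaussian concentration finishes the proof.
\end{proof}

\end{document}
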